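\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\SE}{\operatorname{SE}(2)}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Turning points of optimal trajectories on the group of motions of a plane
with control in a half-disc and an external cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal trajectories, for an external cost, of a car that can move
forward and rotate in place. In vessel tracking such trajectories are observed
to stop and turn at the branchings of vessels. We prove this for a model of a
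planar network of transversal vessels of high contrast and small half-width
$\eps$. We assume that the best routes along the network contain no U-turns, that
the curvature at junctions satisfies an explicit bound, and that each junction
where a route turns joins either two vessels or vessels with proportional angular
responses. Then every optimal trajectory between two points of the network stops
exactly once at each junction where it changes vessel, and nowhere else. The
distance from the turning point to the junction is of order $\eps^{3/2}$. The
angle of rotation differs from the angle of the route by a quantity of order
$\eps^{1/2}$. We also consider an arbitrary smooth cost that lies between two
positive constants and is $\pi$-periodic in the angle. We prove that no optimal
trajectory has an interior turning point if and only if this cost is independent
of position.

Bibliography: 14 titles.
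\end{abstract}

\section{Introduction}

The study of shortest paths for a car goes back to L.~Dubins~\cite{Dubins}, whose
car moves only forward, and to J.~Reeds and L.~Shepp~\cite{RS}, who added a
reverse gear. Both models bound the curvature of the path. A car without such a
bound is described by the following system on the group $\SE\simeq\R^2\times S^1$:
\begin{equation}\label{sys}
\dot x=u_1\,n(\theta),\qquad \dot\theta=u_2,\qquad
n(\theta)=(\cos\theta,\sin\theta),\qquad u=(u_1,u_2)\in U.
\end{equation}
Here $x\in\R^2$ is the position and $\theta$ is the direction of the car. Given a
positive function $C$, called the external cost, one minimizes
\begin{equation}\label{J}
J=\int_0^T C(x,\theta)\sqrt{u_1^2+u_2^2}\,dt .
\end{equation}

If $U$ is the unit disc, the problem is sub-Riemannian. For $C=1$ it was solved
by Yu.\,L.~Sachkov~\cite{Sachkov}. The planar projections of its solutions may have
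cusps. To remove them, R.~Duits, S.~Meesters, J.-M.~Mirebeau and
J.~Portegies~\cite{DMMP} replaced the disc by the half-disc
\begin{equation}\label{U}
U=\{u_1^2+u_2^2\le1,\ u_1\ge0\}.
\end{equation}
Now the car may stop and rotate in place. The points where this happens are called
turning points, or keypoints. For $C=1$ the extremals were found explicitly by
A.\,P.~Mashtakov~\cite{M}; see~\cite{MS} for control in a circular sector. In this
case an optimal trajectory can rotate in place only at its two ends
\cite[Theorem~3]{DMMP}, \cite[Theorem~4]{M}.

In applications $C$ is computed from an image, and the behaviour is different.
Interior turning points do occur, and in experiments they fall at the branchings
of vessels; see \cite{DMMP}, \cite[\S2]{M} and \cite[\S4.3]{Berg}. This is one of
the main reasons for using the model. To our knowledge it has not been proved for
any class of costs, and the recent paper~\cite{Vis} still relies on the theorem
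for $C=1$. For a general cost no explicit formulas for the extremals are
available. Moreover, one must show that $u_1$ vanishes exactly on certain
intervals and nowhere else. This does not follow from the convergence of optimal
trajectories to a curve with corners.

We answer two questions.

\emph{Which costs produce turning points?} Consider smooth costs that lie between
two positive constants and are $\pi$-periodic in $\theta$. Theorem~\ref{T1} states
that interior turning points are absent, for all boundary conditions, exactly when
$C$ does not depend on $x$.

\emph{Where do the turning points lie?} Theorem~\ref{T2}, our main result, concerns
the cost~\eqref{cost} of a network of vessels of half-width $\eps$. The contrast is
fixed and sufficiently high, and $\eps$ is small. We make three assumptions,
(A1)--(A3) of Section~\ref{S3}. They exclude U-turns, bound the curvature at
junctions, and restrict the junctions of three or more vessels. Then the turning
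points of an optimal trajectory correspond one-to-one to the junctions at which it
changes vessel. There are none at bends, however sharp, and none at crossings
that are passed without turning. A turning point locates its junction with an
error of order $\eps^{3/2}$, which is much less than the width of the vessel.

The mechanism is as follows. For a moving car a slow rotation adds little
to~\eqref{J}. It therefore pays to begin a turn early, in a boundary layer of
length of order $\eps^{1/2}$. The layer creates a transverse momentum of order
$\eps^{-1/2}$, which makes the constraint $u_1\ge0$ strictly active through
almost the whole turn. Some of our tools have precedents in other problems.
Boundary layers of elastic curves were studied by rescaling in~\cite{Miura}.
Corners caused by an active convexity constraint appear in~\cite{LN}. The
estimate of angular Fourier modes in Section~\ref{S5} follows the pattern
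of~\cite{GK}.

The paper is organized as follows. Section~\ref{S2} describes the cost used in
image processing, and Section~\ref{S3} states the problem. In Section~\ref{S4} we
apply the Pontryagin maximum principle (PMP). Section~\ref{S5} characterizes the
costs without interior turning points. In Section~\ref{S6} we localize optimal
trajectories near the network, and in Section~\ref{S7} we study the boundary layer.
Section~\ref{S8} contains the main theorem and completes its proof. The conclusion
lists the results and their limitations.

\section{Application in image processing}\label{S2}

In the method of~\cite{BDMS}, an image is converted into a function
$V(x,\theta)\ge0$ that measures the evidence for a vessel at $x$ with direction
$\theta$. Vessels are then traced by minimizing~\eqref{J} with
$C=1/(1+\lambda V^r)$. The parameter $\lambda$ controls the contrast. Cusps of the
resulting curves can be made rarer by identifying opposite
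directions~\cite{BDMSa}, and they are excluded by the constraint~\eqref{U}. We use
the following model for $V$.

A \emph{vessel} is a smooth embedded compact arc $\Gamma_j\subset\R^2$. The
\emph{network} $\Gamma$ is a finite union of vessels. Any two of them have
finitely many common points and distinct tangent lines at these points. A point
lying on at least two vessels is a \emph{vertex}. It may be an end of some of
them, so crossings, side branches and corners are all included.

Fix a smooth continuation of each vessel and a number $l>0$, which may be
arbitrarily small. Let $d_j(x)$ be the distance from $x$ to $\Gamma_j$ prolonged by
the length $l\eps$ at each end. The set $\{d_j<\eps\}$ is the \emph{tube} of
$\Gamma_j$. We also fix:
\begin{itemize}
\item a smooth profile $g$ on $[0,\infty)$ with $g(0)=1$, $g'<0$ on $[0,1)$, and
$g=0$ on $[1,\infty)$;
\item smooth positive weights $a_j(x,\theta)$, $\pi$-periodic in $\theta$, which
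describe the brightness and the angular response of the vessels;
\item an integer $r\ge1$.
\end{itemize}
Put
\begin{equation}\label{cost}
C=\frac1{\delta+V^r},\qquad V(x,\theta)=\sum_j a_j(x,\theta)\,
g\bigl(d_j(x)^2/\eps^2\bigr).
\end{equation}
Up to a constant factor this is the cost of~\cite{BDMS} with $\lambda=1/\delta$. For
small $\eps$ it is of class $C^{1,1}$. The unit of length is the one in which
forward and angular speeds have equal weights in~\eqref{J}.

\section{Problem statement}\label{S3}

We minimize~\eqref{J} over Lipschitz solutions $\gamma=(x,\theta)$
of~\eqref{sys},~\eqref{U} with $\gamma(0)=q_0$, $\gamma(T)=q_1$ and free $T$.
Throughout, $C$ is continuously differentiable and
\begin{equation}\label{stand}
0<\inf C\le\sup C<\infty,\qquad C(x,\theta+\pi)=C(x,\theta).
\end{equation}
Optimal trajectories are parametrized so that $|u|=1$. Their controls are
continuous unless $x(t)$ is constant; see Proposition~\ref{P1}.

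\begin{definition}
A \emph{stop} is a connected component of $\{t:u_1(t)=0\}$. The position of the
car during a stop is a \emph{turning point}. A stop is \emph{interior} if it
contains neither $0$ nor $T$.
\end{definition}

For the cost~\eqref{cost} we introduce a limit problem that contains neither $\eps$
nor $\delta$. A \emph{route} is an admissible trajectory with $x(t)\in\Gamma$ for
all $t$. Its cost $J_0$ is given by~\eqref{J} with $C$ replaced by
\[
C_0(x,\theta)=\Bigl(\sum_{j:\,x\in\Gamma_j}a_j(x,\theta)\Bigr)^{-r}.
\]
Let $q_0\ne q_1$ be configurations tangent to $\Gamma$ at points that are not
vertices, and suppose that some route joins them. Such a route is \emph{optimal}
if it minimizes $J_0$. A route is \emph{regular} if it consists of finitely many
\emph{legs} separated by \emph{turns}. A leg is a forward motion along one vessel.
A turn is a monotone rotation in place at a vertex through an angle $\alpha$ with
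$0<|\alpha|<\pi$. We use the following assumptions.

\begin{enumerate}
\item[(A1)] Every optimal route from $q_0$ to $q_1$ is regular.
\item[(A2)] Suppose that a leg of an optimal route runs along $\Gamma_j$ and contains
a vertex $v$, possibly as an end. Then its curvature $\kappa$ and direction
$\theta$ at $v$ satisfy
\[
|\kappa|\le\min\Bigl\{\frac13,\ a_j(v,\theta)^r\,C_0(v,\theta)\Bigr\}.
\]
\item[(A3)] At each vertex $v$ where an optimal route turns, either exactly two vessels
meet, or the functions $a_j(v,\cdot)$ of the vessels through $v$ are proportional.
\end{enumerate}
The curvature is not restricted away from the vertices. Under (A1) there are
finitely many optimal routes, since their lengths are bounded.

\begin{remark}
Here is an example. Let $\Gamma$ be a tree in which each vertex lies on two
vessels, and let all weights equal a constant $a$. Let $q_0,q_1$ be directed along
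the simple path joining them. Every route traverses the edges of this path in
order. Between consecutive edges it must change direction, at a cost of at least
$(2a)^{-r}$ per radian. So the simple path gives the only optimal route. Thus (A1)
and (A3) hold, and (A2) reads $|\kappa|\le\min\{1/3,2^{-r}\}$ at the vertices.
\end{remark}

\begin{remark}\label{sym}
Reflections of the plane and the time reversal
$(x(t),\theta(t))\mapsto(x(T-t),\theta(T-t)+\pi)$ preserve this class of problems
and the assumptions. So it suffices to treat left turns, and a statement about the
arrival at a turn has a counterpart about the departure from it.
\end{remark}

\section{Existence of solutions and the Pontryagin maximum principle}\label{S4}

Any two configurations are joined by a rotation, a segment and another
rotation~\cite[\S4]{M}. Our problem is equivalent to the time-optimal problem for
system~\eqref{sys} with its right-hand side divided by $C$. Since $U$ is compact
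and convex, Filippov's theorem~\cite{AS} gives an optimal trajectory. When
$|u|=1$, this trajectory also minimizes $\int C\,dt$ over $u\in U$ with free $T$.
We apply the PMP~\cite{AS} to the last problem.

Let $p\in\R^2$ and $h_2$ be the momenta conjugate to $x$ and $\theta$. Put
\[
n^\perp=(-\sin\theta,\cos\theta),\qquad h_1=\ip pn,\qquad h_3=\ip p{n^\perp},
\qquad h_1^+=\max\{h_1,0\}.
\]
The Pontryagin function is $u_1h_1+u_2h_2-\lambda_0C$. Its maximum over $U$ is
zero, so $|(h_1^+,h_2)|=\lambda_0C$. If $\lambda_0=0$, then $h_2\equiv0$ and $p$ is
a nonzero constant. Also $u_1h_1=0$ and $0=\dot h_2=-u_1h_3$. Hence $u_1\equiv0$.

If $\lambda_0=1$, we obtain the following, where $\nabla$ is the gradient in $x$:
\begin{gather}
\dot p=\nabla C,\qquad \dot h_2=-u_1h_3+C_\theta,\qquad
Cu=(h_1^+,h_2),\qquad |u|=1,\label{ham}\\
\dot h_1=u_2h_3+\ip n{\nabla C},\qquad
\dot h_3=-u_2h_1+\ip{n^\perp}{\nabla C}.\label{ham2}
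\end{gather}
We have proved the following statement.

\begin{propos}\label{P1}
Optimal trajectories exist for all $q_0,q_1$. Along each of them with nonconstant
$x(t)$, system~\eqref{ham} has a solution. In particular, $u$ is continuous, and
$u_1>0$ exactly when $h_1>0$, that is, when $|h_2|<C$.
\end{propos}

Solutions of~\eqref{sys},~\eqref{ham} are called extremals.

\begin{lemma}\label{loc}
Let $C$ be smooth. Sufficiently short arcs of extremals are optimal, uniformly
over compact sets of initial states and momenta.
\end{lemma}

\begin{proof}
We adapt the usual field of extremals to the Hamiltonian
$\mathcal H=((h_1^+)^2+h_2^2)/(2C^2)$, which is only of class $C^{1,1}$. Up to
parametrization, the extremals are its trajectories on the level $1/2$.

Work in a chart, cut $\mathcal H$ off outside a large compact set, and mollify it.
The resulting Hamiltonians have uniformly bounded second derivatives. Solve their
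Hamilton--Jacobi equations by characteristics, with the linear initial function
given by the initial momentum. The solutions exist on a fixed neighbourhood and
are bounded in $C^2$. A subsequence converges in $C^1$ to a solution $S$ of
$S_t+\mathcal H(q,d_qS)=0$. The Hamiltonian flows converge too, so along the
extremal $d_qS$ is its momentum.

For a curve with $u_1\ge0$ in this neighbourhood,
$\frac d{dt}S(t,\gamma(t))\le C^2|u|^2/2$, with equality on the extremal.
Parametrize a competitor on the same time interval with constant $C|u|$. It
follows that its cost is not smaller. If the arc is short, a competitor of smaller
cost cannot leave the neighbourhood.
\end{proof}

\section{Costs without interior turning points}\label{S5}

\begin{theorem}\label{T1}
Let $C$ be smooth and satisfy~\eqref{stand}. The following are equivalent:
\begin{enumerate}
\item no optimal trajectory has an interior stop;
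\item $C$ does not depend on $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C=C(\theta)$, and suppose that an optimal trajectory has an interior stop.
Then $p$ is a nonzero constant and $h_1=\ip p{n(\theta)}$. So the stop is a
rotation through exactly $\pi$. Replace it by the half-turn in the opposite
direction. By~\eqref{stand} the cost is unchanged. The new optimal trajectory has a
discontinuous control, contrary to Proposition~\ref{P1}.

Conversely, assume (1), and put
\[
b=\ip n{\nabla C_\theta}+2\ip{n^\perp}{\nabla C}.
\]
During a stop $u_2=\sigma=\pm1$, and~\eqref{ham2} gives $\ddot h_1+h_1=\sigma b$.
Suppose $b(q)\ne0$, and let $\sigma$ be its sign. Consider the extremal through $q$
with $h_1=-\mu<0$, $h_2=\sigma C$, and $h_3$ chosen so that $\dot h_1=0$. For small
$\mu$, the function $h_1$ crosses zero transversally on both sides within time
$O(\sqrt\mu)$. By Lemma~\ref{loc} a slightly longer arc is optimal, and it has an
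interior stop. Therefore $b\equiv0$.

Write $C=\sum c_j(x)e^{ij\theta}$ and
$\partial=(\partial_{x_1}-i\partial_{x_2})/2$. Since
\[
\ip n\nabla=e^{i\theta}\partial+e^{-i\theta}\bar\partial,\qquad
\ip{n^\perp}\nabla=ie^{i\theta}\partial-ie^{-i\theta}\bar\partial,
\]
the equation $b=0$ becomes $(j+2)\partial c_j+j\bar\partial c_{j+2}=0$. In
particular, the real function $c_0$ is constant. For $j\ge1$ the functions
$f_j=c_j/j$ satisfy $\partial f_j=-\bar\partial f_{j+2}$.

For a real cut-off function $\zeta$, integration by parts gives
\[
\|\zeta\partial f\|^2-\|\zeta\bar\partial f\|^2
=\int\bar f\,\bigl(\partial(\zeta^2)\,\bar\partial f
-\bar\partial(\zeta^2)\,\partial f\bigr),
\]
where the norms are those of $L^2(\R^2)$. Hence
$\bigl|\|\zeta\partial f\|-\|\zeta\bar\partial f\|\bigr|\le\|f\nabla\zeta\|$. The
numbers $A_j=\|\zeta\bar\partial f_j\|$ tend to zero because $C$ is smooth, and
$|A_{j+2}-A_j|\le\|c_j\nabla\zeta\|/j$. By the Cauchy--Schwarz inequality and
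Parseval's identity,
\[
A_j\le\sum_{i\ge j}\frac{\|c_i\nabla\zeta\|}i
\le\sqrt{2/j}\;\|\nabla\zeta\|\,\sup C .
\]
In the plane, $\|\nabla\zeta\|$ does not change when $\zeta$ is dilated. Therefore
$\bar\partial f_j$ and $\partial f_j$ belong to $L^2$ and have norms $O(j^{-1/2})$.
These two norms are equal, as the Fourier transform shows. So
$\|\bar\partial f_j\|=\|\bar\partial f_{j+2}\|=\dots=0$, and every $c_j$ is
constant.
\end{proof}

\section{Localization of optimal trajectories}\label{S6}

From now on $C$ is the cost~\eqref{cost}, assumptions (A1) and (A2) hold, and
\[
\eta=\sqrt\eps .
\]
The letters $K$ and $c_*$ denote positive constants that may change from line to
line. In this section they do not depend on $\eps$, $\delta\le1$, or the number
$\rho$ introduced below.

Near a vertex $v$ put $k(\theta)=C(v,\theta)$. By transversality, some vessel
through $v$ is at distance at least $c_*|x-v|$ from $x$. Also
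$1-g(t)\ge c_*\min\{1,t\}$. Hence, in a fixed neighbourhood of $v$,
\begin{equation}\label{gap}
C(x,\theta)\ge k(\theta)+c_*\min\{1,|x-v|^2/\eps^2\}-K\eps .
\end{equation}

\subsection{Convergence to a route}

\begin{lemma}\label{conv}
For every $\rho>0$ there is $\delta_0>0$ with the following property. If
$\delta,\eps<\delta_0$ and $\gamma$ is an optimal trajectory, then there is an
optimal route $\bar\gamma$, parametrized by $|u|=1$, such that:
\begin{enumerate}
\item the durations of $\gamma$ and $\bar\gamma$ differ by less than $\rho$, and the
curves, extended by constants, are uniformly $\rho$-close;
\item every time interval of length $\rho$ inside a turn of $\bar\gamma$ at a vertex
$v$ contains a time at which $|x(t)-v|<\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma_i$ be optimal for $(\delta_i,\eps_i)\to0$, and let $J_*$ be the infimum
of $J_0$. Since $C\le C_0$ over $\Gamma$, we have $J(\gamma_i)\le J_*$. The
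durations are therefore bounded, and a subsequence converges uniformly to an
admissible trajectory $\bar\gamma$. The time spent outside all tubes is at most
$\delta_iJ_*$, so $\bar\gamma$ is a route. At each time the lower limit of
$C(\gamma_i(t))$ is at least $C_0(\bar\gamma(t))$. Fatou's lemma gives
\[
J_*\ge\int C_0(\bar\gamma)\,dt\ge J_0(\bar\gamma)\ge J_* .
\]
Thus $\bar\gamma$ is optimal and has unit speed, and
$C(\gamma_i)\to C_0(\bar\gamma)$ in $L^1$. The last fact and~\eqref{gap} imply (2).
\end{proof}

We take $\rho$ small and $\delta_0\le\rho^2$.

\subsection{Coordinates along a leg}

Let $x_j(s)$ be the arc length parametrization of a leg, in the direction of travel,
continued smoothly beyond its ends. Let $\vartheta(s)$ be its direction and
$\kappa=\vartheta'$. Put $x=x_j(s)+y\,n^\perp(\vartheta(s))$ and
$\varphi=\theta-\vartheta(s)$. Then
\[
\dot s=\frac{u_1\cos\varphi}{1-\kappa y},\qquad \dot y=u_1\sin\varphi,\qquad
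\dot\varphi=u_2-\kappa\dot s .
\]
The control on the leg and the cost of the isolated vessel are
\[
u^0(s)=\frac{(1,\kappa)}{\sqrt{1+\kappa^2}},\qquad
c(s)=\frac1{\delta+a_j(x_j(s),\vartheta(s))^r}.
\]
At a vertex $v$ of the leg, with $s=s_v$, put $m=k(\vartheta)/c$. This ratio is at
least $a_j^rC_0$. So (A2) gives
\begin{equation}\label{m}
|u_2^0|+c_*\le m<1 .
\end{equation}

Consider a turn of $\bar\gamma$ at $v$, and the times near this turn. Let $t^-$ be
the first of them with $s=s_v-2\eps$ in the coordinates of the incoming leg. Let
$t^+$ be the last with $s=s_v+2\eps$ in the coordinates of the outgoing leg. By
Lemma~\ref{conv} these times exist and lie within $K\rho$ of the beginning and the
end of the turn. We call $[t^-,t^+]$ a \emph{turn interval}, and we write
$\sigma=\pm1$ for the direction of the turn. The complementary intervals are
\emph{stretches}. On a stretch $|y|+|\varphi|\le K\rho$, and $s$ is nondecreasing.

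\begin{lemma}\label{est}
If $\rho$ is sufficiently small, then on every stretch
\begin{equation}\label{E1}
|\varphi|\le K\eta,\qquad |y|\le K\eps,\qquad
\int\bigl(|u-u^0|^2+1-g(y^2/\eps^2)\bigr)dt\le K\eta .
\end{equation}
On every turn interval
\begin{equation}\label{E2}
|x-v|\le K\eps,\qquad \int u_1\,dt\le K\eps,\qquad
\int\Bigl(\frac{|x-v|^2}{\eps^2}+1-\sigma u_2\Bigr)dt\le K\eta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the excess.} On a stretch put
\[
W=\int^sc\sqrt{1+\kappa^2}\,ds+c\,u_2^0\,\varphi,\qquad\text{so that}\qquad
\dot W=c\ip{u^0}u+O(|\varphi|+|y|).
\]
Let $\chi(t)$ be the indicator of being in the tube of another vessel. Let
$\chi_0(t)$ be the indicator of being in no tube. If $\chi=1$, the car is within
$K\rho$ of a vertex of the leg. There it moves transversally to the other vessels,
so $\int\chi u_1\,dt\le K\eps$. For a sufficiently large constant $K_1$, the function
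\begin{equation}\label{e}
e=C-\dot W+K_1(|\varphi|+\eps+\chi u_1)
\end{equation}
satisfies
\begin{equation}\label{elow}
e\ge c_*\bigl(|u-u^0|^2+1-g(y^2/\eps^2)\bigr)+\frac{\chi_0}{2\delta}.
\end{equation}
Indeed, there are three cases.
\begin{itemize}
\item If $\chi=0$ and $|y|<\eps$, then $C\ge c+c_*(1-g)-K(|\varphi|+\eps)$. Also
$1-\ip{u^0}u=|u-u^0|^2/2$.
\item If $\chi_0=1$, then $C=1/\delta$.
\item If $\chi=1$, then~\eqref{gap} gives $C-\dot W\ge c(m-|u_2^0|)-Ku_1-K\rho$. So
$e\ge c_*$ by~\eqref{m}.
\end{itemize}
Since $u_1^0\ge c_*$, it follows from~\eqref{elow} that
\begin{equation}\label{one}
1\le K(e+u_1).
\end{equation}
Write $e(I)=\int_Ie\,dt$, and let $\mathcal E$ be the integral of $e$ over all
stretches.

\emph{Step 2: excursions of $\varphi$.} Let $I$ be a component of
$\{|\varphi|>\eta\}$ in a stretch. On $I$ the function $y$ is monotone and
$|\dot y|\ge u_1\eta/2$. So the planar path has length at most $4\eta$ in the set
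$|y|<\eps$. Consequently
\begin{equation}\label{len}
\int_Iu_1\,dt\le K\eta+\int_I\chi_0\,dt\le K\eta+2\delta\,e(I).
\end{equation}
The middle expression is also at most $K(\eta+\delta)\le K\rho$, since $J$ is
bounded. Thus $I$ is not the whole stretch, and $|\varphi|=\eta$ at one of its ends.
By~\eqref{one} and $|\dot\varphi|\le K$,
\[
|I|+\sup_I|\varphi|\le K(\eta+e(I)).
\]
If $e(I)\le\eta$, then $\int_I|\varphi|\le K\eta|I|$. Otherwise
$\int_I|\varphi|\le K\rho|I|\le K\rho\,e(I)$. Hence, on each stretch,
\begin{equation}\label{phi}
\sup|\varphi|\le K(\eta+\mathcal E),\qquad
\int|\varphi|\,dt\le K\eta+K\rho\,\mathcal E .
\end{equation}

\emph{Step 3: the gain from starting a turn early.} To the two ends of a turn
interval we assign the numbers
\[
\ell^\mp=\pm(\sigma k-c\,u_2^0)\,\varphi(t^\mp).
\]
The coefficients are taken at the vertex, on the corresponding leg. We claim that
either $\ell\le K\eta$ or
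\begin{equation}\label{ell}
\ell\le(1-c_*)\,e(I)+K\eta,
\end{equation}
where $I$ is the excursion adjacent to that end.

By Remark~\ref{sym} it suffices to consider $\ell^-$ with $\sigma=1$. Put
$\beta=k-cu_2^0>0$. We may assume that $\varphi(t^-)>\eta$. On $I$ we have
$\eps\le|x-v|\le K\rho$. So~\eqref{gap} gives, with a fixed $c_1>0$,
\[
e\ge C-\dot W\ge k+c_1-c\,u_2^0\,u_2-Ku_1 .
\]
Therefore $(\beta+c_1)u_2\le e+Ku_1$ when $u_2\ge0$. The same holds trivially when
$u_2<0$. Since $\dot\varphi\le u_2+Ku_1$, integration over $I$ and~\eqref{len} give
\[
(\beta+c_1)\varphi(t^-)\le(1+K\delta)e(I)+K\eta .
\]
This proves~\eqref{ell}. The excursions adjacent to different ends are disjoint,
since their planar lengths are at most $K\rho$.

\emph{Step 4: summation.} Let $\bar J$ be the sum of $\int c\sqrt{1+\kappa^2}\,ds$
over the legs and $|\int k\,d\theta|$ over the turns of $\bar\gamma$. Then
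$J(\gamma)\le J(\bar\gamma)\le\bar J$. To compute $J(\gamma)$, use~\eqref{e} on the
stretches. On the turn intervals write
$C=(C-\sigma k(\theta)u_2)+\sigma k(\theta)\dot\theta$. The total derivatives add up
to
\[
\bar J-\sum\ell+O\Bigl(\eps+\sum\varphi(t^\mp)^2\Bigr).
\]
By~\eqref{phi}, \eqref{ell} and $|\varphi|\le K\rho$, we obtain
\[
(c_*-K\rho)\,\mathcal E+\sum\int_{t^-}^{t^+}\bigl(C-\sigma k(\theta)u_2\bigr)dt
\le K\eta .
\]
Choose $\rho$ so that the first coefficient is positive. Then~\eqref{gap} shows that
$\mathcal E\le K\eta$ and
\[
\int_{t^-}^{t^+}\bigl(\min\{1,|x-v|^2/\eps^2\}+1-\sigma u_2\bigr)dt\le K\eta .
\]
The first and third bounds in~\eqref{E1} follow. On a stretch the time with
$|y|\ge\eps$ is at most $K\eta$, and $|\dot y|\le K\eta$. This gives the second bound.

In a turn interval, $\theta$ stays within $K\rho$ of an arc shorter than $\pi$. So the
component of $\dot x$ along the middle direction of this arc is at least $c_*u_1$.
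Since $|x(t^\pm)-v|\le K\eps$, we get $\int u_1\,dt\le K\eps$. The other bounds
in~\eqref{E2} follow.
\end{proof}

We now fix $\rho$ and $\delta_0$. By~\eqref{E1}, there is a constant $L\ge2$ such that
on a stretch the car meets other tubes only when $|s-s_v|<L\eps$ for some vertex $v$
of the leg. Enlarge each turn interval so that its ends have $s=s_v\mp L\eps$. At
each vertex interior to a leg, call the interval where $|s-s_v|\le L\eps$ a
\emph{crossing interval}. By~\eqref{one}, the added pieces and the crossing intervals
have duration $O(\eta)$. Hence~\eqref{E2} remains true. The remaining intervals are
called \emph{free}. Their durations are bounded below, and on them only one vessel
contributes to $V$.

\section{Boundary layer}\label{S7}

From now on $\delta<\delta_0$ is fixed, and constants may depend on it. We consider a
sequence $\eps\to0$ and optimal trajectories associated with the same route. Each is
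equipped with an arbitrary solution of~\eqref{ham}. We pass to subsequences without
further mention.

\subsection{The limit system}

On a free interval put $\tau=(t-t_0)/\eta$, $Y=y/\eps$ and $Z=\varphi/\eta$. Here
$C=\Phi(x,\theta,Y)$, where $\Phi=(\delta+a_j^rg(Y^2)^r)^{-1}$. Let a prime denote
$d/d\tau$. Then~\eqref{ham} and~\eqref{ham2} give
\begin{equation}\label{resc}
\begin{gathered}
Y'=u_1Z+O(\eta),\qquad Z'=u_2-\kappa u_1+O(\eta),\qquad
h_2'=-u_1\,\eta h_3+O(\eta),\\
h_1'=u_2\,\eta h_3+\Phi_YZ+O(\eta),\qquad
(\eta h_3)'=\Phi_Y-\eps u_2h_1+O(\eta).
\end{gathered}
\end{equation}

\begin{lemma}\label{bd}
On free intervals, $Y$, $Z$, $h_1$, $h_2$ and $\eta h_3$ are uniformly bounded.
\end{lemma}

\begin{proof}
For $Y$ and $Z$ use~\eqref{E1}, and note that $|h_2|\le C$. By~\eqref{E1}, every window
of a sufficiently large fixed $\tau$-length has $\int u_1\,d\tau\ge1$. Let $A$ be the
maximum of $|\eta h_3|$ on such a window. At some point of it $0<h_1\le C$. So
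$|h_1|\le K(1+A)$ on the window, and the oscillation of $\eta h_3$ is at most
$K+K\eps A$. The equation for $h_2$ gives $|\int u_1\,\eta h_3\,d\tau|\le K$. Hence
$A\le K+K\eps A$.
\end{proof}

Choose any base times $t_0$ in free intervals. We may assume that $s(t_0)$ converges.
Let $\kappa,c,u^0$ denote the values at the limit point, and let $f(Y)$ be $\Phi/c$ at
that point. The function $f$ is even, $f(0)=1$, $Yf_Y\ge0$, and $f>1$ for $Y\ne0$.
Put
\[
(H,M,P)=(h_1,h_2,\eta h_3)/c .
\]
By the Arzel\`a--Ascoli theorem these variables, together with $Y$, $Z$ and $u$,
converge locally uniformly. The limit is a bounded solution, on a line or a closed
half-line, of
\begin{equation}\label{layer}
\begin{gathered}
Y'=u_1Z,\qquad Z'=u_2-\kappa u_1,\qquad P'=f_Y,\qquad M'=-u_1P,\\
H'=u_2P+f_YZ,\qquad f(Y)\,u=(H^+,M),\qquad |u|=1 .
\end{gathered}
\end{equation}
This system is locally Lipschitz. It has the equilibrium $Y=Z=P=0$, $(H,M)=u^0$.

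Every such limit tends to the equilibrium at infinity. Indeed, by~\eqref{E1} the
Lipschitz function $|u-u^0|^2+1-g(Y^2)$ is integrable. Hence $u\to u^0$, $Y\to0$ and
$(H,M)\to u^0$. Since $Y'$ and $M'$ are Lipschitz, they tend to zero. So $Z,P\to0$.

Direct differentiation gives a first integral and a monotone function:
\begin{gather}
H+\kappa M-PZ=E,\qquad E=\sqrt{1+\kappa^2},\label{energy}\\
G=2PY+(M-u_2^0)Z,\qquad G'=2Yf_Y+f-\ip u{u^0}\ge0 .\label{virial}
\end{gather}
The value $E$ is that at the equilibrium, and~\eqref{energy} is used in computing
$G'$. If $G'=0$ on an interval, then $Y=0$ and $u=u^0$ there. By uniqueness, the
solution is then the equilibrium. Otherwise $G$ is strictly increasing.

\subsection{The layer away from turns}

\begin{lemma}\label{triv}
A limit solution is the equilibrium if it is defined on the whole line, or on a
half-line whose end corresponds to $q_0$, to $q_1$, or to an end of a crossing
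interval. For small $\eps$, we have $u_1>0$ on the crossing intervals.
\end{lemma}

\begin{proof}
In the first cases $G$ vanishes at both ends of the domain, because $Y=Z=0$ at $q_0$
and $q_1$.

Let $[t',t'']$ be a crossing interval. Given $\omega>0$, take $\tau_*$ large enough
that, for small $\eps$, we have $|Y|+|Z|\le\omega$ at the times $t'-\tau_*\eta$ and
$t''+\tau_*\eta$. Replace the trajectory between these times by the lift of a graph
$y=\eps\tilde Y(s/\eta)$. Take $\tilde Y$ cubic on the two end intervals of unit
length and zero between them, and match positions and directions at the ends. On
the middle part $C\le\dot W$. On the end parts $C-\dot W\le K\omega+o(1)$. The
increments of $W$ along the two curves coincide. So optimality and~\eqref{e} give
\[
\int_{t'-\tau_*\eta}^{t''+\tau_*\eta}e\,dt\le(K\omega+o(1))\eta .
\]
Let $\eps\to0$, and then $\omega\to0$ and $\tau_*\to\infty$. By~\eqref{elow}, both
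half-line limits have $u=u^0$ and $Y=0$. So they are the equilibrium.

The crossing interval has duration $O(\eta)$ and planar length $O(\eps)$. Since
$|\nabla C|\le K/\eps$, we have $|p|\le K/\eta$ on it. Hence $h_2$ changes by
$O(\eta)$, and $|h_2|=c|u_2^0|+o(1)$. By~\eqref{m} and~\eqref{gap} this is less than
$C$.
\end{proof}

\subsection{The layer before a turn}

The layer before a turn is not the equilibrium. The next lemma gives the sign of the
momentum it creates and shows that it contains no stops.

\begin{lemma}\label{lay}
Let $|\kappa|\le1/3$ and $|u_2^0|<m<1$. Suppose that a solution of~\eqref{layer} on
$(-\infty,0]$ tends to the equilibrium at $-\infty$, and that $Y(0)=0$, $M(0)=m$. Then
\[
Z(0)>0,\qquad P(0)<0,\qquad H>0\ \text{ on }(-\infty,0].
\]
\end{lemma}

\begin{proof}
The solution is not the equilibrium, so $G>0$ everywhere. At $\tau=0$ this gives
$Z(0)>0$. The vector $(H(0),m)$ is a unit vector different from $u^0$. So
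$H(0)+\kappa m<E$, and~\eqref{energy} gives $P(0)<0$. Since $f\ge1$, it remains to
prove that $|M|<1$.

Put
\[
\Lambda(M)=E-\kappa M,\qquad F(M)=|(\Lambda(M)^+,M)| .
\]
The function $F$ is convex and has its unique minimum at $M=u_2^0$.
By~\eqref{energy}, $H=\Lambda(M)+PZ$. Thus $f(Y)=F(M)$ whenever $P=0$.

\emph{Step 1.} Suppose that $M$ attains its global minimum $M_1<u_2^0$, and that
$M(0)\ne M_1$. At the first time with $M=M_1$ we have $P\ge0$. Let $\tau_1<0$ be the
last time with $M=M_1$ and $P\ge0$. Then $P$ cannot be nonnegative on a right
neighbourhood of $\tau_1$, for $M$ would remain equal to $M_1$ there. Hence
$P(\tau_1)=0$ and $Y_1:=Y(\tau_1)\le0$. From $G>0$ we get $Z(\tau_1)<0$.

Let $[\tau_1,\tau_2]$ be the maximal interval on which $Y\le Y_1$. It is nondegenerate.
Also $Y(\tau_2)=Y_1$, because $Y(0)=0$. On this interval $P$ is nonincreasing, so
$P<0$ on $(\tau_1,\tau_2]$.

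The function $Y$ is not constant on $[\tau_1,\tau_2]$. Otherwise $u_1$ would vanish
as long as $Z<0$. Then $M=M_1<1$ would force $u_2=-1$, so $Z$ would only decrease.
The interval would reach $\tau=0$ with $M\equiv M_1$, which is excluded.

Therefore $Y'>0$ at some point of the interval. At that point $u_1>0$ and $PZ<0$, so
$0<H<\Lambda(M)$. Hence
\begin{equation}\label{F}
F(M)>f(Y)\ge f(Y_1)=F(M_1)\quad\text{at that point}.
\end{equation}
Changing the signs of $Y,Z,P,M,u_2,\kappa$ gives the analogous statement for a global
maximum $M_2>u_2^0$ with $M(0)\ne M_2$.

\emph{Step 2.} Suppose that $M_2=\max M>m$. By Step~1, $M$ takes a value at which
$F>F(M_2)$. This value is less than $u_2^0$. So the minimum $M_1<u_2^0$ is attained,
and $F(M_1)>F(M_2)$. But~\eqref{F} and convexity give $F(M_2)>F(M_1)$, a
contradiction. Thus $M\le m<1$.

\emph{Step 3.} Suppose that $M_1=\min M\le-1$. By~\eqref{F},
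$|M_1|\le F(M_1)<F(m)<2$. So $\Lambda>0$ on $[M_1,1]$. Put $f_1=F(M_1)$ and
\[
D(M)=\sqrt{f_1^2-M^2}-\Lambda(M).
\]
On the interval $[\tau_1,\tau_2]$ of Step~1,
\[
\bigl((Y-Y_1)P^2\bigr)'=-PZ\,M'+2(Y-Y_1)Pf_Y\le-PZ\,M' .
\]
The left-hand side has zero integral. Also $M'\ge0$. Where $M'>0$, we have
$PZ=\sqrt{f^2-M^2}-\Lambda(M)\ge D(M)$. Therefore
\[
\int_{M_1}^{M(\tau_2)}D\,dM\le0,\qquad M_1<M(\tau_2)<1 .
\]
On $(M_1,1]$ the sign of $D$ is that of $F(M_1)-F(M)$. So $D$ is positive on
$(M_1,u_2^0]$ and changes sign at most once. It follows that $\int_{-1}^1D\,dM\le0$.

On the other hand, $E-|\kappa|\ge(\sqrt{10}-1)/3>w:=0.72$. So
$f_1^2\ge F(-1)^2>1+w^2$, and
\[
\int_{-1}^1\sqrt{f_1^2-M^2}\,dM>w+(1+w^2)\arctan\frac1w>2.15 .
\]
But $\int_{-1}^1\Lambda\,dM=2E\le2\sqrt{10}/3<2.11$. This contradiction shows that
$M>-1$.
\end{proof}

\section{Structure of optimal trajectories}\label{S8}

\begin{theorem}\label{T2}
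Let $C$ be the cost~\eqref{cost}, and let {\rm(A1)} and {\rm(A2)} hold. There is
$\delta_0>0$ such that for each $\delta\in(0,\delta_0)$ there are $\eps_0,K>0$ with
the following property. For $0<\eps<\eps_0$, every optimal trajectory $\gamma$ from
$q_0$ to $q_1$ follows an optimal route $\bar\gamma$ in the following sense.
\begin{enumerate}
\item The planar projections of $\gamma$ and $\bar\gamma$ are at Hausdorff distance at
most $K\eps$.
\item We have $u_1>0$ outside the turn intervals, of which there is one for each turn
of $\bar\gamma$. During such an interval the car is within $K\eps$ of the vertex of
the turn.
\item If {\rm(A3)} also holds, then each turn interval contains exactly one stop.
Suppose that $\bar\gamma$ turns at $v$ through the angle $\alpha$. Then the turning
point $x_*$ and the angle $\alpha_*$ of the rotation in place satisfy
$\alpha\alpha_*>0$ and
\[
K^{-1}\eps^{3/2}\le|x_*-v|\le K\eps^{3/2},\qquad
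K^{-1}\eps^{1/2}\le|\alpha|-|\alpha_*|\le K\eps^{1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (1) follows from Lemma~\ref{est}. For the rest, it suffices to show that
every sequence of optimal trajectories with $\eps\to0$ has a subsequence along which
the assertions hold with some $K$.

Consider a turn interval $[t^-,t^+]$. We may assume that $v=0$, $t^-=0$, and the route
turns from the direction $0$ to the direction $\alpha\in(0,\pi)$. Put
$\nu^-=n^\perp(0)$ and $\nu^+=n^\perp(\alpha)$.

\emph{Step 1: boundary conditions for the layers.} On the turn interval
$|\nabla C|\le K(1+|x|/\eps^2)$. By Lemma~\ref{bd}, \eqref{E2} and the Cauchy--Schwarz
inequality, $|p|\le K\eta^{1/2}/\eps$. Since $\int u_1\,dt\le K\eps$, the function $h_2$
changes by $O(\eta^{1/2})$ on any subinterval of length $\eta^{1/2}$. By~\eqref{E2},
every such subinterval contains a time with
\begin{equation}\label{good}
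|x|^2/\eps^2+1-u_2\le K\eta^{1/2}.
\end{equation}
At that time $h_2=Cu_2=k(\theta)+o(1)$. Hence
\begin{equation}\label{h2}
h_2=k(\theta)+o(1)\quad\text{uniformly on }[0,t^+].
\end{equation}
On the first subinterval $\theta=o(1)$, so $\ip{\nu^-}x$ changes there by $o(\eps)$.
By~\eqref{good} it follows that $y(0)=o(\eps)$.

Thus the limit solution ending at $t^-$ has $Y(0)=0$ and $M(0)=m$, and
Lemma~\ref{lay} applies to it. By Remark~\ref{sym} the lemma applies at $t^+$ as well.
We obtain positive numbers $A,B,Z^-,Z^+$ such that
\begin{equation}\label{ends}
\eta p(0)\to-A\nu^-,\quad \eta p(t^+)\to B\nu^+,\quad
\frac{\theta(0)}\eta\to Z^-,\quad \frac{\alpha-\theta(t^+)}\eta\to Z^+ .
\end{equation}
Moreover, $h_1(0)$ and $h_1(t^+)$ have positive finite limits.

We can now prove (2). Suppose that $u_1$ vanishes at times lying in free intervals.
Rescaling about these times gives a limit solution with a zero of $u_1$. This is
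impossible by Lemmas~\ref{triv} and~\ref{lay}. The crossing intervals are covered by
Lemma~\ref{triv}.

\emph{Step 2: the scale of the turn.} By~\eqref{h2}, $u_2>0$ on the turn interval. So
$\theta$ increases, and by~\eqref{ends} it stays in $(0,\alpha)$. By~\eqref{E2},
$\theta(t)-t\to0$ uniformly and $t^+\to\alpha$. From $u_1^2=1-h_2^2/C^2$,
\eqref{h2} and~\eqref{gap} we get
\begin{equation}\label{slow}
|x|^2/\eps^2\le Ku_1^2+o(1).
\end{equation}
Fix $0<\omega<\min\{l,1\}/2$. By~\eqref{slow} and~\eqref{E2}, the times with
$|x|>\omega\eps$ have measure $O(\eps)$.

Let $\nu_j$ be the unit normals at $v$ of the vessels through $v$. For
$|x|\le\omega\eps$, differentiation of~\eqref{cost} gives
\[
\nabla C=\eps^{-2}Q_\eps x+O(1),\qquad
Q_\eps=2rV^{r-1}C^2\sum_ja_j\,|g'(d_j^2/\eps^2)|\,\nu_j\otimes\nu_j .
\]
These matrices are bounded and uniformly positive definite. Also
$Q_\eps=Q(\theta)+O(|x|/\eps+\eps)$, where $Q(\theta)$ is the value of $Q_\eps$ at $x=0$.
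This value is a positive scalar function of $\theta$ times
$\sum a_j(v,\theta)\,\nu_j\otimes\nu_j$. For $|x|>\omega\eps$, set $Q_\eps=Q(\theta)$.

Put $z=x/\eta^3$ and $\xi=\eta p$. Then $|z|\le K/\eta$, and
\begin{equation}\label{xi}
\dot\xi=Q_\eps z+R,\qquad \int|R|\,dt\le K\eta,\qquad \dot z=u_1n/\eta^3 .
\end{equation}
Here $R=O(\eta)$ when $|x|\le\omega\eps$, and $R=O(1/\eta)$ at the other times.

Since $0<\theta<\alpha<\pi$, the component $z^-=\ip{\nu^-}z$ is nondecreasing and
$z^+=\ip{\nu^+}z$ is nonincreasing. Also $\ip\xi{\dot z}=u_1h_1/\eps\ge0$. Therefore
\[
\int_0^{t^+}\ip{Q_\eps z}z\,dt\le\ip\xi z\Big|_0^{t^+}+K .
\]
At $t=0$ we have $h_1=O(1)$ and $n^\perp=\nu^-+O(\eta)$. So
$\ip\xi z=\eta h_3\,z^-+O(1)$ there, with $\eta h_3\to-A$. Similarly
$\ip\xi z=\eta h_3\,z^++O(1)$ at $t^+$, with $\eta h_3\to B$. By monotonicity, $z^-(0)$
and $z^+(t^+)$ are bounded above by $K\|z\|_{L^2}$. Thus
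$\|z\|_{L^2}^2\le K(1+\|z\|_{L^2})$, and $z$ is bounded in $L^2$.

Monotonicity now shows that $z$ is bounded on compact subintervals of $(0,\alpha)$. By
Helly's theorem, $z\to\bar z\in L^2$ pointwise on $(0,\alpha)$. Consequently
$|x|/\eps\to0$ and $Q_\eps\to Q(t)$ pointwise there. By~\eqref{xi}, $\xi\to\bar\xi$
uniformly, where
\[
\dot{\bar\xi}=Q\bar z,\qquad \bar\xi(0)=-A\nu^-,\qquad \bar\xi(\alpha)=B\nu^+ .
\]

\emph{Step 3: identification of the limit.} The same equation and boundary conditions
are satisfied by the constant vector $z_*$ and the function $\xi_*$ given by
\[
z_*=\Bigl(\int_0^\alpha Q\Bigr)^{-1}(A\nu^-+B\nu^+)\ne0,\qquad
\xi_*(\theta)=-A\nu^-+\Bigl(\int_0^\theta Q\Bigr)z_* .
\]
Put $N(\theta)=(\int_0^\theta Q)(\int_0^\alpha Q)^{-1}$, so that
$\xi_*=-A(I-N)\nu^-+BN\nu^+$.

Under (A3) we have $N\nu^\pm=r_\pm(\theta)\nu^\pm$, where $r_\pm(0)=0$,
$r_\pm(\alpha)=1$ and $r_\pm'>0$. Indeed, for two vessels
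$Q=q_-\,\nu^-\otimes\nu^-+q_+\,\nu^+\otimes\nu^+$ with $q_\pm>0$, and
$r_\pm=\int_0^\theta q_\pm\big/\int_0^\alpha q_\pm$. For proportional weights, $Q$ is a
scalar multiple of a constant matrix, so $N$ is scalar. Hence
\[
h_*(\theta):=\ip{\xi_*(\theta)}{n(\theta)}
=-A(1-r_-)\sin\theta-B\,r_+\sin(\alpha-\theta).
\]
In particular,
\begin{equation}\label{hstar}
h_*<0\ \text{ on }(0,\alpha),\qquad h_*'(0)<0<h_*'(\alpha).
\end{equation}

Since $u_1h_1\ge0$ and $h_*\le0$, we have $\ip{\xi-\xi_*(\theta)}{\dot z}\ge0$. Thus
\[
\frac d{dt}\ip{\xi-\xi_*(\theta)}{z-z_*}\ge\ip{Q_\eps z+R-u_2Q(\theta)z_*}{z-z_*}.
\]
Integrate over $[t',t'']\subset(0,\alpha)$ and pass to the limit:
\[
\int_{t'}^{t''}\ip{Q(\bar z-z_*)}{\bar z-z_*}\,dt
\le\ip{\bar\xi-\xi_*}{\bar z-z_*}\Big|_{t'}^{t''}.
\]
The function $\bar\xi-\xi_*$ is H\"older continuous with exponent $1/2$ and vanishes at
$0$ and $\alpha$. Since $\bar z\in L^2$, we have
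$\liminf_{t\to0}t^{1/2}|\bar z(t)|=0$, and similarly at $\alpha$. So the right-hand
side tends to zero along suitable $t'\to0$ and $t''\to\alpha$. Therefore $\bar z=z_*$
and $\bar\xi=\xi_*$.

It follows that $\eta h_1\to h_*$ uniformly. By~\eqref{hstar}, there is a stop
$[t_1,t_2]$ with $t_1\to0$ and $t_2\to\alpha$. Its turning point is
\[
x_*=\eps^{3/2}(z_*+o(1)).
\]

\emph{Step 4: there is no other stop.} Fix a small $\omega_1>0$, and consider a time
$t\in[0,t_1]$ with $u_1\le\omega_1$. By~\eqref{slow}, $|x|/\eps\le K\omega_1+o(1)$.
Hence $Q_\eps=Q(0)+O(\omega_1)+o(1)$, and~\eqref{ham2} gives
\[
\eta\dot h_1=u_2\ip\xi{n^\perp}+\ip{Q_\eps z}n+O(\eta).
\]
The vector $z(t_1)-z(t)$ is an integral, with nonnegative weights, of directions
$n(0)+o(1)$. As $Q_\eps$ is uniformly positive definite,
$\ip{Q_\eps z(t)}n\le\ip{Q_\eps z(t_1)}n$. Consequently
\[
\eta\dot h_1\le-A+\ip{Q(0)z_*}{n(0)}+K\omega_1+o(1)
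=h_*'(0)+K\omega_1+o(1)\le-c_* .
\]
In particular, $\dot h_1<0$ at every time of $[0,t_1]$ with $h_1\le0$. Since $h_1(0)>0$
and $h_1(t_1)=0$, we conclude that $h_1>0$ on $[0,t_1)$.

The times with $u_1>\omega_1$ have measure $O(\eps)$, and $|\dot h_1|\le K/\eps$ at these
times. Integration gives $0=h_1(t_1)\le K-c_*t_1/\eta$. So $t_1\le K\eta$, and
\eqref{ends} yields $K^{-1}\eta\le\theta(t_1)\le K\eta$. By symmetry, $h_1>0$ on
$(t_2,t^+]$ and $K^{-1}\eta\le\alpha-\theta(t_2)\le K\eta$. This proves (3).
\end{proof}

\begin{remark}
Assumption (A3) was used only to obtain~\eqref{hstar}. For any positive definite $Q$,
the functions $\ip{(I-N)\nu^-}n$ and $\ip{N\nu^+}n$ vanish at $0$ and $\alpha$. For two
vessels they have simple zeros there and no other zeros in $[0,\alpha]$. This
property persists under small uniform perturbations of $Q$. So assertion (3) also
holds at a junction of three or more vessels, provided the weights of the additional
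vessels are sufficiently small on the angles of the turn.
\end{remark}

The proof also shows that in this setting the sub-Riemannian model cannot avoid the
reverse gear.

\begin{corollary}\label{cor}
Let {\rm(A1)--(A3)} hold, and let every optimal route contain a turn. Then, for
$\delta<\delta_0$ and sufficiently small $\eps$, every minimizer from $q_0$ to $q_1$
with control in the full disc has $u_1<0$ somewhere.
\end{corollary}

\begin{proof}
Otherwise the minimizer is also optimal for the half-disc. The PMP for the disc has no
nonconstant abnormal extremals, and it gives $Cu=(h_1,h_2)$. So~\eqref{ham} has a
solution with $h_1\ge0$. But Step~3 above applies to every solution of~\eqref{ham} and
gives $h_1<0$ in the middle of a turn.
\end{proof}

\section*{Conclusion}

We have studied the turning points of optimal trajectories on $\SE$ with control in a
half-disc and an external cost. The main results are the following.
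\begin{itemize}
\item Among smooth costs satisfying~\eqref{stand}, those without interior turning
points are exactly those independent of position (Theorem~\ref{T1}).
\item For thin vessels of high contrast, under (A1) and (A2), optimal trajectories do
not stop at bends or at crossings passed without turning (Theorem~\ref{T2}).
\item If (A3) holds too, they stop exactly once at each junction where they change
vessel. The errors in position and angle have exact orders $\eps^{3/2}$ and
$\eps^{1/2}$ (Theorem~\ref{T2}).
\item Under the same assumptions, if every optimal route turns, then sub-Riemannian
minimizers must move backward somewhere (Corollary~\ref{cor}).
\end{itemize}
The thresholds $\delta_0$ and $\eps_0$ come from compactness arguments and are not
explicit. We do not claim that the bound in (A2) is optimal. Routes with U-turns,
general junctions of three or more vessels, and networks in space are not covered.

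\end{document}
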